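# Moment Determinacy in Several Dimensions Is Not Decided by the Density Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, two probability densities with finite moments which agree outside a bounded set are both moment-determinate or both moment-indeterminate. This follows from Yuditskii's answer to a question of Berg. We show that it fails in $\mathbb R^d$ for every $d\ge2$. We construct a strictly positive $C^\infty$ density which is indeterminate, but becomes determinate when any ball, of any size and position, is cut out. Its absolute moments can be made $O(a_n^n)$ for any nondecreasing positive sequence with $\sum1/a_n<\infty$, so the phenomenon begins exactly where Carleman's condition ends. It follows that Berg's question has a negative answer for $d\ge 2$, and that an indeterminate moment problem may have exactly one solution with a continuous density. In the other direction, the tails do decide, in every dimension, for densities which are locally bounded away from zero outside a ball and satisfy a weak ratio condition.

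## 1. Introduction

Let $\mu$ be a finite positive Borel measure on $\mathbb R^d$ with finite moments $\int x^\alpha\,d\mu$ of all orders. It is *M-determinate* (M-det) if no other positive measure on $\mathbb R^d$ has the same moments, and *M-indeterminate* (M-indet) otherwise; see [1], [2] and, for $d\ge2$, [3]. We identify a density $f$ with the measure $f\,dx$. The standard sufficient condition is Carleman's, which passes from the marginals to $\mu$ by Petersen's theorem [4]:

$$
(\mathrm C)\qquad \sum_{n=1}^\infty\Big(\int|x|^{2n}d\mu\Big)^{-1/(2n)}=\infty\quad\Longrightarrow\quad\mu\text{ is M-det}.
$$

Lin and Stoyanov [5] recently studied laws on $\mathbb R$ which are arbitrary on a bounded interval and have a positive density $f$ outside it. For suitable steps $\phi$ of at most logarithmic growth, they derived (C) from the condition

$$
(\mathrm D)\qquad \limsup_{|x|\to\infty}\frac{f(x+\operatorname{sign}(x)\phi(|x|))}{f(x)}<1 .
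$$

Their starting point is the principle that the tails of a density settle its determinacy. Any necessary and sufficient test in terms of the tails presupposes this principle.

On the line the principle is a theorem, though not an obvious one. It fails for discrete measures: an M-indet N-extremal measure becomes M-det when one atom is removed [1]. A measure has *infinite index of determinacy* if it remains M-det after the addition of any finitely many atoms. Every non-discrete M-det measure on $\mathbb R$ has this property; see [6], [7]. Berg asked whether such a measure remains M-det after the addition of any compactly supported measure. Yuditskii [8] proved that it does, even when the added measure is only assumed to have a finite exponential moment. Borichev and Sodin [9] extended this to other exponentially small perturbations. In particular, changing a density on a bounded interval never affects its determinacy.

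Some one-dimensional facts are known to fail for $d\ge2$. For example, Berg and Thill [10] found M-det measures for which the polynomials are not dense in $L^2$. We know of no earlier answer to Berg's question for $d\ge2$.

In this paper we show that the tail principle is false for $d\ge2$, even for smooth densities, and we find the exact moment growth at which it breaks down. Symbolically, we construct $f>0$ such that

$$
f\ \text{ is M-indet},\qquad f\,\mathbf 1_{\mathbb R^d\setminus B}\ \text{ is M-det for every ball }B .
$$

We also show that a weak multivariate relative of (D) restores the principle.

Section 2 contains the statements. The lemmas are in Section 3, and the main results are proved in Section 4. Section 5 gives comments and an example.

## 2. Main Theorems and Corollaries

**Assumption 1.** The dimension is $d\ge2$, and $0<a_1\le a_2\le\cdots$ is a given sequence.

We measure the size of the tails of a density $f$ by the condition

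$$
\int|x|^nf(x)\,dx\le C\,a_n^{\,n}\quad\text{for some } C \text{ and all } n\ge1. \tag{1}
$$

For a finite positive measure $\mu$, write $\mu\preceq f$ if $\mu\le Cf\,dx$ outside some compact set. Write $\mu\asymp f$ if $cf\,dx\le\mu\le Cf\,dx$ outside some compact set. Here $c,C>0$ are constants, and $\mu$ is arbitrary on the compact set.

### 2.1. Densities Whose Tails Do Not Decide

**Theorem 1.** *Let Assumption 1 hold. If $\sum1/a_n<\infty$, there is a strictly positive $C^\infty$ probability density $f$ on $\mathbb R^d$ which satisfies (1) and has the following properties.*

(i) *$f$ is M-indet. Moreover, there is a measurable $h$ with $|h|\le1$, not zero a.e., such that all the densities $f(1+\varepsilon h)$, $|\varepsilon|\le1$, have the same moments.*

(ii) *Every $\mu\preceq f$ with $\operatorname{supp}\mu\ne\mathbb R^d$ is M-det, and the polynomials are dense in $L^r(\mu)$ for all $1\le r<\infty$.*

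*If $\sum1/a_n=\infty$, no such density exists: when $f$ satisfies (1), every $\mu\preceq f$ is M-det.*

The first corollary answers Berg's question for $d\ge2$.

**Corollary 1.** *Let Assumption 1 hold with $\sum1/a_n<\infty$. There is an M-det $C^\infty$ density $f_*$ which satisfies (1), is positive except at the origin, and has the following properties.*

(i) *It remains M-det after the addition of finitely many atoms, and after multiplication by a nonnegative polynomial.*

(ii) *The mixture $(1-\varepsilon)f_*+\varepsilon g$ is M-indet for every $0<\varepsilon<1$ and every density $g$ with finite moments which is bounded away from zero near the origin.*

For instance, $g$ may be normal, or uniform on an arbitrarily small ball around the origin.

On the line, the solutions with $C^\infty$ densities are dense among all solutions of an indeterminate moment problem [6]. This also fails for $d\ge 2$.

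**Corollary 2.** *The M-indet density $f$ of Theorem 1 is the only continuous density with its moments.*

One can also prescribe which parts of the centre matter.

**Theorem 2.** *Let Assumption 1 hold with $\sum1/a_n<\infty$, and let $G_1,\dots,G_J\subset\mathbb R^d$ be open sets with bounded complements. There is a strictly positive $C^\infty$ density $f$ satisfying (1) such that:*

(i) *each measure $f\mathbf 1_{G_i}$ is M-indet;*

(ii) *every $\mu\preceq f$ whose support contains none of the sets $G_i$ is M-det, and the polynomials are dense in $L^r(\mu)$ for all $1\le r<\infty$.*

**Corollary 3.** *Let $d\ge2$ and let $B_1,\dots,B_n$ be disjoint closed balls. For a density $f$ with finite moments, let $\mathcal I(f)$ be the family of sets $I\subset\{1,\dots,n\}$ such that $f$ is M-indet after the balls $B_l$, $l\notin I$, are cut out. A family equals $\mathcal I(f)$ for some strictly positive $C^\infty$ density if and only if it is closed under taking supersets.*

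### 2.2. Densities Whose Tails Decide

**Theorem 3.** *Let $d\ge1$. Let $f$ be a density on $\mathbb R^d$ with finite moments which, for some $x_0>0$, is bounded away from zero on every compact subset of $\{|x|\ge x_0\}$. Suppose that there is an invertible matrix $L$ such that*

$$
(\mathrm D^*)\qquad\limsup_{|x|\to\infty}\ \sup_{|v|\le r}\frac{f(Lx+v)}{f(x)}<\infty\quad\text{for every } r>0 .
$$

*Then the measures $\mu\asymp f$ are either all M-det or all M-indet.*

## 3. Auxiliary Lemmas

Call a real signed measure, or a real function, *null* if all its absolute moments are finite and all its moments, including that of order zero, vanish. We use two facts about determinacy.

**(F1)** A measure $\mu$ is M-indet if and only if $\tau\ge-C\mu$ for some null $\tau\ne0$ and some $C>0$. (Consider $\mu+\tau/C$.) Hence a measure with finite moments which dominates a positive multiple of an M-indet measure is M-indet.

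**(F2)** If the polynomials are dense in $L^r(\mu)$ for some $r>2$, then $\mu$ is M-det; see Fuglede [11] or [3, Section 3].

Let $\mathcal E$ denote the entire functions of zero exponential type, in one or several variables. Thus $F\in\mathcal E$ if $|F(z)|\le C_\varepsilon e^{\varepsilon|z|}$ for every $\varepsilon>0$.

We use the Phragmén–Lindelöf principle in the following form: a holomorphic function of zero exponential type in a half-plane, possibly with a half-disc removed, is bounded by its supremum on the boundary. In particular, a function of one variable in $\mathcal E$ which tends to zero at both ends of the imaginary axis vanishes identically.

An entire quotient $F/H$ of functions in $\mathcal E$ also belongs to $\mathcal E$. Indeed, the mean of $|\log|H||$ over $\{|z|\le r\}$ is $o(r)$, and $\log|F/H|$ is subharmonic.

The products and the one-variable interpolation formula below are classical tools in Bernstein's approximation problem; see [12], [13]. The assumption $d\ge2$, in force throughout this section, enters in Lemma 2(iii) and Lemma 3. We write $K_R=[-R,R]^d$ and $\mathbf e=(1,\dots,1)$. Estimates $O(\cdot)$ refer to real arguments.

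### 3.1. Weights and Interpolation

Given an infinite sequence $0<b_1\le b_2\le\cdots$ with $\beta=\sum1/b_n<\infty$, put

$$
\Phi(\zeta)=\prod_n\Big(1-\frac{\mathrm i\zeta}{b_n}\Big),\qquad w(t)=|\Phi(t)|=\prod_n\Big(1+\frac{t^2}{b_n^2}\Big)^{1/2},\qquad\Omega(y)=\prod_n\Big(1+\frac y{b_n}\Big).
$$

We call such a function $w$ a *weight*, and set $W(x)=w(x_1)\cdots w(x_d)$. The same convention links $w_0$ to $W_0$.

The function $\Phi$ lies in $\mathcal E$. Both $w$ and $\Omega$ increase on $[0,\infty)$ faster than any power. For real $t,t'$ and $y\ge0$, a comparison of the factors gives

$$
w(t+t')\le e^{\beta|t'|}w(t),\qquad \Omega(2y)\le\Omega(y)^2,\qquad 1\le\Omega(y)\le|\Phi(t+\mathrm iy)|\le w(t)\Omega(y).
$$

**Lemma 1.** *Let $a\ge0$ be an integer.*

(i) *If $F\in\mathcal E$ and $|F|\le W^a$ on $\mathbb R^d$, then*

$$
|F(x+\mathrm iy)|\le W(x)^a\prod_j\Omega(|y_j|)^a,\qquad|\nabla F(x)|\le C\,W(x)^a,
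$$

*where $C$ depends only on $w,d,a$.*

(ii) *If $F_n\in\mathcal E$ and $|F_n|\le W^a$ on $\mathbb R^d\setminus K$ for a fixed compact set $K$, then a subsequence converges locally uniformly in $\mathbb C^d$ to a function in $\mathcal E$.*

**Proof.** (i) In one variable at a time, apply the Phragmén–Lindelöf principle to $F/\Phi(\zeta)^a$ in the upper half-plane and to $F/\Phi(-\zeta)^a$ in the lower one. Cauchy's inequality gives the gradient bound.

(ii) Let $M_n=\max(1,\max_K|F_n|)$. By (i) and Montel's theorem, $F_n/M_n$ converges along a subsequence to a function in $\mathcal E$. If $M_n$ were unbounded along this subsequence, the limit would vanish on $\mathbb R^d\setminus K$ and have maximum modulus $1$ on $K$. This is impossible. So we may also assume that $M_n$ converges. $\square$

In Lemmas 2–5, we fix a weight $w$ and an integer $k\ge1$, and put

$$
m=2k+d+4,\qquad s(\zeta)=\tfrac12\big(\Phi(\zeta)^m+\Phi(-\zeta)^m\big),\qquad S(z)=s(z_1)\cdots s(z_d).
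$$

On the real line $s=w^m\cos m\theta$, where $\theta(t)=\sum\arctan(t/b_n)$ and $c/(1+t^2)\le\theta'(t)\le\beta$. For $\zeta=t+\mathrm iy$ with $y>0$,

$$
|\Phi(-\zeta)/\Phi(\zeta)|^2\le1-4b_1y/|b_1-\mathrm i\zeta|^2<1 .
$$

Consequently the zeros of $s$ are real and simple. They form a set $\Lambda$ with gaps at least $\pi/(m\beta)$, and $|\lambda|\ge\pi/(2m\beta)$ for $\lambda\in\Lambda$. The same two formulas give

$$
|s(t)|\ge c\,w(t)^{m-1}\min\{1,\operatorname{dist}(t,\Lambda)\},\qquad\sum_{\lambda\in\Lambda}\frac{w(\lambda)^{m-1}}{|s'(\lambda)|}<\infty, \tag{2}
$$

$$
|s(\zeta)|\ge c\,|y|\,(1+|\zeta|)^{-2}\,\Omega(|y|)^m . \tag{3}
$$

Let $\ell_\lambda(\zeta)=s(\zeta)/(s'(\lambda)(\zeta-\lambda))$. By the maximum principle, $|s(\zeta)/(\zeta-\lambda)|\le\max_{|\zeta'-\zeta|\le2}|s(\zeta')|$. Hence

$$
\sum_\lambda w(\lambda)^{m-1}|\ell_\lambda(t+\mathrm iy)|\le C\,w(t)^m\,\Omega(|y|)^m, \tag{4}
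$$

with locally uniform convergence.

Define $s_N$ and $S_N$ in the same way as $s$ and $S$, using only the first $N$ factors of $\Phi$. These are real polynomials, $|s_N|\le w^m$ on $\mathbb R$, and $s_N\to s$ locally uniformly in $\mathbb C$.

**Lemma 2.** *Let $0\le a\le m-1$ be an integer.*

(i) *If $u\in\mathcal E$ and $u=O(W^a)$, then $|u|\le CW^{a+1}\sup_{\Lambda^d}(|u|/W^a)$ on $\mathbb R^d$, with $C$ independent of $u$.*

(ii) *For such $u$, we have $\int u\,d\tau=0$ whenever $\tau$ is null and $\int W^md|\tau|<\infty$.*

(iii) *If $F\in\mathcal E$ and $F=O(W^a)$ on the real zero set of $S$, there is $u\in\mathcal E$ such that $u=O(W^{a+1})$ on $\mathbb R^d$ and $(F-u)/S$ is entire.*

**Proof.** Let $H\in\mathcal E$ be a function of one variable with $H=O(w^{m-1})$. Then $(H-\sum H(\lambda)\ell_\lambda)/s$ belongs to $\mathcal E$. By (2), (3) and Lemma 1, it tends to zero along the imaginary axis. Therefore

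$$
H=\sum_\lambda H(\lambda)\ell_\lambda . \tag{5}
$$

If $H=O(w^a)$, apply (5) to $H\Phi^{m-1-a}$. With $\tilde\ell_\lambda(t)=\ell_\lambda(t)(\Phi(\lambda)/\Phi(t))^{m-1-a}$, we obtain, for real $t$,

$$
H(t)=\sum_\lambda H(\lambda)\tilde\ell_\lambda(t),\qquad\sum_\lambda w(\lambda)^a|\tilde\ell_\lambda(t)|\le C\,w(t)^{a+1}. \tag{6}
$$

(i) Apply (6) in each variable.

(ii) By (5), $u(x)=\sum_{\xi\in\Lambda^d}u(\xi)\prod_j\ell_{\xi_j}(x_j)$. By (4), this series is dominated by $CW^m$. Each product is the pointwise limit of the polynomials

$$
\prod_j\frac{s_N(x_j)-s_N(\xi_j)}{s'(\xi_j)(x_j-\xi_j)},
$$

which are dominated by $C_\xi W^m$. Now use dominated convergence twice.

(iii) Put $v_j(z)=\sum_\lambda F(z)|_{z_j=\lambda}\,\ell_\lambda(z_j)$. Lemma 1(i), applied on each hyperplane $z_j=\lambda$, and (4) show that $v_j\in\mathcal E$. For $j'\ne j$, expand each $F|_{z_j=\lambda}$ by (5) in the variable $z_{j'}$. For real $x$ this gives the absolutely convergent series

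$$
v_j(x)=\sum_{\lambda,\lambda'}F(x)\big|_{x_j=\lambda,\ x_{j'}=\lambda'}\ \ell_\lambda(x_j)\,\ell_{\lambda'}(x_{j'}).
$$

The right side is symmetric in $j$ and $j'$. Thus all the $v_j$ are one function $u$. It agrees with $F$ on every hyperplane $z_j=\lambda$, so $(F-u)/S$ is entire.

Write $x''=(x_3,\dots,x_d)$; this variable is absent when $d=2$. Start from $u=v_2$, apply (6) in $x_1$, and then (5) in $x_2$:

$$
u(x)=\sum_{\lambda,\lambda'}F(\lambda,\lambda',x'')\,\tilde\ell_\lambda(x_1)\,\ell_{\lambda'}(x_2)=\sum_\lambda F(\lambda,x_2,x'')\,\tilde\ell_\lambda(x_1).
$$

By (6), this is $O(W^{a+1})$. $\square$

### 3.2. A Uniform Division Theorem

Call a real polynomial $q$ a *fan polynomial* if

$$
q(z)=\gamma\prod_{j=1}^\nu(z_2-c_jz_1)+(\text{terms of total degree less than }\nu),
$$

where $\nu\ge1$, $\gamma\ne0$, and $c_1,\dots,c_\nu\in(1,2)$ are distinct. In Lemmas 3 and 4, $q$ is a fan polynomial, $p=qS$, and the constants may depend on $q$.

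**Lemma 3.** *Let $1\le a\le k$ be an integer. If $F\in\mathcal E$ and $F=O(W^a)$ on the real zero set of $p$, then $F=u+pF_1$ with $u,F_1\in\mathcal E$ and $u=O(W^{a+1})$.*

**Proof.** Take $u$ from Lemma 2(iii) and put $H=(F-u)/S\in\mathcal E$. It suffices to show that $H/q$ is entire.

Fix a real $x''$ with no coordinate in $\Lambda$. By the implicit function theorem, for large $|\zeta|$ the equation $q(\zeta,y,x'')=0$ has $\nu$ distinct holomorphic solutions $y_j(\zeta)=c_j\zeta+O(1)$. They are real for real $\zeta$.

The function $\varphi_j(\zeta)=(F-u)(\zeta,y_j(\zeta),x'')$ has zero exponential type. For large real $|\zeta|$ it is $O(|\Phi(\zeta)\Phi(2\zeta)|^{a+1})$. The Phragmén–Lindelöf principle and (3) give, for large real $|t|$,

$$
|\varphi_j(\mathrm it)|\le C\,\Omega(|t|)^{3(a+1)},\qquad|s(\mathrm it)\,s(y_j(\mathrm it))|\ge c\,t^{-2}\,\Omega(|t|)^{2m}.
$$

Since $2m>3(a+1)$, the functions $h_j(\zeta)=H(\zeta,y_j(\zeta),x'')$ tend to zero along the imaginary axis.

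Each power sum of the $h_j$ extends to an entire function of $\zeta$, because

$$
\sum_jh_j(\zeta)^n=\frac1{2\pi\mathrm i}\oint\Big(H^n\,\frac{\partial_2q}{q}\Big)(\zeta,y,x'')\,dy
$$

for a circle enclosing all the roots. These power sums lie in $\mathcal E$ and tend to zero along the imaginary axis. Hence they vanish, and so does every $h_j$.

The coefficient of $z_2^\nu$ in $q$ is the constant $\gamma$. Division with remainder therefore gives $H=qF_1+H_0$, where $F_1$ is entire and $H_0$ is a polynomial in $z_2$ of degree less than $\nu$ with entire coefficients. For each $x''$ as above and all large $|z_1|$, this polynomial has $\nu$ distinct roots. By analytic continuation, $H_0=0$. $\square$

**Lemma 4.** *Let $a\ge 0$ and $l\ge1$ be integers. If $F\in\mathcal E$ and $pF=O(W^a(1+|p|)^l)$, then $F=O(W^a(1+|p|)^{l-1})$.*

**Proof.** Only large $x$ with $|p(x)|<1$ need attention. We first show that, for some $r_0>0$,

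$$
\max_{-r\le t\le r}|p(x+t\mathbf e)|\ge c\,r^{\nu+d}\,W(x),\qquad x\in\mathbb R^d,\quad 0<r\le r_0. \tag{7}
$$

The polynomial $t\mapsto q(x+t\mathbf e)$ has degree $\nu$ and leading coefficient $\gamma\prod(1-c_j)\neq0$. Since $\Lambda$ is separated, for small $r_0$ the function $t\mapsto p(x+t\mathbf e)$ has at most $\nu+d$ zeros in $|t|\le2r$. So some $t\in[-r,r]$ is at distance at least $r/(\nu+d+1)$ from all its zeros. At this point, (2) gives (7).

Now let $x$ be large with $|p(x)|<1$, and define $r=r(x)>0$ by

$$
\max_{|\zeta|\le r}|p(x+\zeta\mathbf e)|=1 .
$$

By (7), $r\le CW(x)^{-1/(\nu+d)}$. Both $p$ and $H=pF$ are $O(W^{n_0})$ for some integer $n_0$. By Lemma 1, they are at most $CW(x)^{n_0}$ in modulus at $x+\zeta\mathbf e$ for $|\zeta|\le1$.

Put $n=n_0(\nu+d)$. On the disc $|\zeta|\le r$, the functions $p(x+\zeta\mathbf e)$ and $H(x+\zeta\mathbf e)$ differ from their Taylor polynomials of degree $n$ by at most $CW(x)^{n_0}r^{n+1}$. This error tends to zero as $|x|\to\infty$.

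On $[-r,r]$ we have $|H(x+\zeta\mathbf e)|\le CW(x)^a$. All norms on the polynomials of degree at most $n$ are equivalent. After rescaling by $r$, the same bound therefore holds on the disc, with another constant.

The Taylor polynomial of $p$ has maximum modulus at least $1/2$ on the disc. Choose a circle $|\zeta|=r'$, with $r/2\le r'\le r$, at distance at least $r/(4n+4)$ from its zeros. Factoring the polynomial shows that its modulus on this circle is at least a positive constant depending only on $n$. For large $x$ the same holds for $p$. The maximum principle, applied to $F=H/p$, now gives $|F(x)|\le CW(x)^a$. $\square$

The next lemma is the key estimate. Its constant does not depend on $q$.

**Lemma 5.** *There are a constant $C_*\ge1$ and points $\xi^*\in\mathbb R^d$, one for each $\xi\in\Lambda^d$, depending only on $w,d,k$, such that*

$$
|\xi^*-\xi|\le1,\qquad\sum_\xi1/|S(\xi^*)|<\infty,
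$$

*and the following holds. Let $q$ be a fan polynomial for which $p=qS$ satisfies $|p(\xi^*)|\ge1$ for all $\xi$. Let $F\in\mathcal E$ satisfy $|F|\le W+|p|^k$ on $\mathbb R^d$ outside a compact set which meets no segment $[\xi,\xi^*]$. Then*

$$
F=\sum_{l=0}^kp^lu_l,\qquad u_l\in\mathcal U:=\{u\in\mathcal E:\ |u|\le C_*W^{k+2}\text{ on }\mathbb R^d\}.
$$

**Proof.** Put $\xi^*=\xi+\delta\mathbf e/(dW(\xi))$, where $0<\delta<\min\{1,\pi/(2m\beta)\}$ will be fixed below. By (2),

$$
|S(\xi^*)|\ge c_\delta W(\xi)^{m-1-d}\ge c_\delta W(\xi),
$$

so the series converges.

Set $F_0=F$. Suppose that $l<k$, $F_l\in\mathcal E$ and $F_l=O(W^{l+1}(1+|p|)^{k-l})$. Lemmas 3 and 4 give

$$
F_l=u_l+pF_{l+1},\qquad u_l=O(W^{l+2}),\qquad F_{l+1}=O\big(W^{l+2}(1+|p|)^{k-l-1}\big).
$$

With $u_k=F_k$ we obtain the expansion, and

$$
M:=\max_l\ \sup_{\xi\in\Lambda^d}\frac{|u_l(\xi)|}{W(\xi)^{k+1}}<\infty .
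$$

In the rest of the proof, the constants depend only on $w,d,k$. Lemmas 2(i) and 1(i) give $|u_l|+|\nabla u_l|\le C_1MW^{k+2}$. Hence

$$
|u_l(x)-u_l(\xi)|\le C_2\,\delta M\,W(\xi)^{k+1},\qquad x\in[\xi,\xi^*].
$$

Since $p(\xi)=0$ and $|p(\xi^*)|\ge1$, the values of $p$ on this segment cover $[0,1]$ or $[-1,0]$. At the points where these values are taken, $|F|\le W+1$. So, on one of these two intervals, the polynomial $t\mapsto\sum_lu_l(\xi)t^l$ is bounded by $C_3(1+\delta M)W(\xi)^{k+1}$.

Its coefficients satisfy the same bound with another constant. Thus $M\le C_4(1+\delta M)$. Fix $\delta\le1/(2C_4)$. Then $M\le2C_4$, and we take $C_*=\max\{1,2C_1C_4\}$. $\square$

### 3.3. Modifying Null Functions

**Lemma 6.** (i) *Let $Y$ be the complement of a bounded open cube, and let $V\ge1$ be continuous and grow faster than every polynomial. Let $\omega\in C_c(\mathbb R^d)$ be real. Suppose that $|\int Q\omega|\le\varepsilon$ for all real polynomials $Q$ with $|Q|\le V$ on $Y$. Then there is a signed measure $\eta$ on $Y$ such that $\int Vd|\eta|\le\varepsilon$ and $\omega\,dx+\eta$ is null.*

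(ii) *For every real $\omega\in C_c(\mathbb R^d)$, open ball $B$ and $\varepsilon>0$, there is a real $\rho\in C_c^\infty(B)$ such that $|\int u(\omega+\rho)|\le\varepsilon$ for all $u\in\mathcal U$.*

**Proof.** (i) The functional $Q/V\mapsto-\int Q\omega$ has norm at most $\varepsilon$ on a subspace of $C_0(Y)$. Extend it by the Hahn–Banach theorem, and divide the representing measure by $V$.

(ii) By Lemma 1, $\mathcal U$ is uniformly bounded on compact subsets of $\mathbb C^d$. So the Taylor series of $u$ at the centre $b$ of $B$ converges on $\operatorname{supp}\omega$ uniformly in $u\in\mathcal U$. Hence there is a finite sum $\sum c_\alpha\partial^\alpha u(b)$, with real coefficients independent of $u$, which is within $\varepsilon/2$ of $-\int u\omega$.

Let $\rho$ be a sufficiently fine mollification of this distribution at $b$. The additional error is uniformly small, because the derivatives of each fixed order are uniformly bounded on $B$ for $u\in\mathcal U$. $\square$

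Fix a weight $w_0$ and sets $G_1,\dots,G_J$ as in Theorem 2. Write $w\gg w_0$ if $w_0^n=O(w)$ for every $n$. Call $(\tau_1,\dots,\tau_J)$ a *good tuple* if each $\tau_i$ is a continuous null function with $\operatorname{supp}\tau_i\subset G_i$, and $\sum_i\int W|\tau_i|<\infty$ for some weight $w\gg w_0$.

**Lemma 7.** *Let $(\tau_i)$ be a good tuple, let $U_i\subset G_i$ be open balls, let $g\in C_c(\mathbb R^d)$ be real, and let $k\in\mathbb N$ and $\varepsilon>0$. Suppose that the interior of $K_R$ contains $\operatorname{supp}g$, all $\overline{U_i}$ and all $\mathbb R^d\setminus G_i$. Then there are a real polynomial $P$ and a good tuple $(\tau_i^*)$ such that, for every $i$:*

(a) *$|P-g|\le\varepsilon$ on $K_R\setminus(U_1\cup\dots\cup U_J)$;*

(b) *$\int_{\mathbb R^d\setminus K_R}|P|^k|\tau_i^*|\le\varepsilon$;*

(c) *$\int W_0|\tau_i^*-\tau_i|\le\varepsilon$;*

(d) *$|\tau_i^*|\le|\tau_i|+\varepsilon$ on $K_R$.*

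**Proof.** The plan is to move the tails of the $\tau_i$ close to the zero set of $P$. Lemma 5 identifies the obstruction to doing so. We remove it by small changes inside the balls $U_i$, at places where $P$ is very large.

*Step 1: the weight.* Let $w'\gg w_0$ be a weight for the given tuple, generated by $(b_n')$. Put $m=2k+d+4$, and let $w$ be generated by the subsequence $(b'_{mn})_{n\ge n_0}$. Then $w^m\le w'$, and $w'/w^m$ has at most polynomial growth. Hence $w\gg w_0$; in particular, $W_0\le C_0W$ for some $C_0$.

Take $n_0$ so large that $\Lambda\cap[-R-3,R+3]=\emptyset$. Then $S$ has no zero on $K_R$, and no segment $[\xi,\xi^*]$ of Lemma 5 meets $K_{R+1}$. The family $\mathcal U$ is now fixed. Let $\varepsilon_1>0$ be small, depending only on $\varepsilon,k,C_0$.

*Step 2: cutting.* Choose small pairwise disjoint closed balls $B_{il}\subset U_i$, for $1\le i\le J$ and $1\le l\le k$. Choose $\chi\in C_c(\mathbb R^d)$, $0\le\chi\le1$, whose support avoids these balls and the locally finite set of points $\xi^*$. We can make these choices so that

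$$
C_*\int W^m(1-\chi)|\tau_i|\le\varepsilon_1\quad\text{for all } i .
$$

Put $\sigma_i=\chi\tau_i$. By Lemma 2(ii), $|\int u\sigma_i|\le\varepsilon_1$ for all $u\in\mathcal U$.

*Step 3: corrections in the balls.* Fix $i$. For $l=1,\dots,k$ in turn, first use Lemma 6(ii) to choose a smooth $\rho_{il}$ supported in $B_{il}$ such that

$$
\Big|\int u\Big(g^l\sigma_i+\sum_{j<l}A_{ij}^{\,l-j}\rho_{ij}+\rho_{il}\Big)\Big|\le\varepsilon_1,\qquad u\in\mathcal U. \tag{8}
$$

Then choose a number $A_{il}\ge1$ so large that

$$
A_{il}^{-1}\Big(\sup|\rho_{il}|+C_*\int W^m|\rho_{il}|\Big)\le\varepsilon_1. \tag{9}
$$

Set $\omega_i=\sigma_i+\sum_jA_{ij}^{-j}\rho_{ij}$. This function is continuous, has compact support in $G_i$, and satisfies

$$
|\omega_i|\le|\tau_i|+\varepsilon_1,\qquad\int W|\omega_i-\tau_i|\le(k+1)\varepsilon_1. \tag{10}
$$

Choose a real continuous function $\psi$ equal to $A_{il}$ on each $B_{il}$, and equal to $g$ both on $\operatorname{supp}\chi$ and outside $\bigcup U_i$. Then

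$$
\psi^l\omega_i=g^l\sigma_i+\sum_{j=1}^kA_{ij}^{\,l-j}\rho_{ij}.
$$

Use (9) for the terms with $j>l$. For the remaining terms use (8), or Step 2 when $l=0$. This gives

$$
\Big|\int u\,\psi^l\omega_i\Big|\le(k+1)\varepsilon_1,\qquad u\in\mathcal U,\quad0\le l\le k. \tag{11}
$$

*Step 4: the fan polynomial.* The compact set $T=K_R\cup\operatorname{supp}\chi$ contains the supports of all $\omega_i$ and no point $\xi^*$. The function $\psi/S$, taken to be zero outside $K_R$, is continuous.

Given $0<\varepsilon_2<1$, choose a finite set $Z\subset\Lambda^d$ with $\sum_{\xi\notin Z}2/|S(\xi^*)|<\varepsilon_2$. By Weierstrass' theorem, there is a real polynomial $q_0$ such that

$$
|q_0-\psi/S|<\varepsilon_2\ \text{ on }T,\qquad q_0(\xi^*)>1/|S(\xi^*)|\ \text{ for }\xi\in Z .
$$

Adding $\gamma\prod_{j\le\nu}(z_2-c_jz_1)$, with $\nu>\deg q_0$ and $\gamma\neq0$ small, preserves these inequalities. So we may assume that $q_0$ is a fan polynomial.

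The numbers $t$ such that $|q_0(\xi^*)+t|<1/|S(\xi^*)|$ for some $\xi\notin Z$ form a set of measure less than $\varepsilon_2$. Pick $t\in[0,\varepsilon_2]$ outside this set, and put $q=q_0+t$ and $p=qS$. Then $|p(\xi^*)|\ge1$ for every $\xi$, and $|p-\psi|\le2\varepsilon_2\max_T|S|$ on $T$.

Recall that $\psi=0$ outside $K_R$. For small enough $\varepsilon_2$ we therefore have

$$
\max_T|p-\psi|<\varepsilon_1,\qquad\int_{\mathbb R^d\setminus K_R}|p|^k|\omega_i|<\varepsilon_1, \tag{12}
$$

and, by (11),

$$
\Big|\int u\,p^l\omega_i\Big|\le(k+2)\varepsilon_1,\qquad u\in\mathcal U,\quad0\le l\le k. \tag{13}
$$

*Step 5: the new tails.* Let $Y=\mathbb R^d\setminus\operatorname{int}K_{R+1}$ and $p_N=qS_N$. We claim that, for all large $N$, all $i$ and all real polynomials $Q$,

$$
|Q|\le W+|p_N|^k\ \text{ on }Y\quad\Longrightarrow\quad\Big|\int Q\omega_i\Big|\le(k+2)^2\varepsilon_1 . \tag{14}
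$$

Otherwise, for one $i$, there are counterexamples $Q_N$ along a sequence $N\to\infty$. On $Y$ they are bounded by $CW^{mk+1}$, with $C$ independent of $N$. By Lemma 1(ii), a subsequence converges to some $F\in\mathcal E$ such that

$$
|F|\le W+|p|^k\ \text{ on }Y,\qquad\Big|\int F\omega_i\Big|\ge(k+2)^2\varepsilon_1 .
$$

But Lemma 5 and (13) give $|\int F\omega_i|\le(k+1)(k+2)\varepsilon_1$. This proves (14).

Take $P=p_N$, with $N$ so large that (14) holds and (12) holds with $P$ in place of $p$. This gives (a). By Lemma 6(i), there are measures $\eta_i$ on $Y$ such that $\omega_i\,dx+\eta_i$ is null and

$$
\int(W+|P|^k)\,d|\eta_i|\le(k+2)^2\varepsilon_1. \tag{15}
$$

*Step 6: smoothing.* Let $\kappa_t$ be a smooth probability density supported in $\{|x|\le t\}$, where $0<t<1$. Put $\tau_i^*=(\omega_i\,dx+\eta_i)*\kappa_t$. This function is continuous and null, and $\int W|\tau_i^*|<\infty$. Its support lies in $G_i$ for small $t$.

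As $t\to0$, we have $\omega_i*\kappa_t\to\omega_i$ uniformly, with bounded supports. Since $W+|P|^k=O(W)$, dominated convergence gives

$$
\int(W+|P|^k)\,(|\eta_i|*\kappa_t)\,dx\longrightarrow\int(W+|P|^k)\,d|\eta_i| .
$$

Finally, $\eta_i*\kappa_t=0$ on $K_R$. Thus (10), (12) and (15) give (b)–(d), provided that $\varepsilon_1$ was small enough and $t$ is small. $\square$

## 4. Proofs of the Main Results

**Proof of Theorem 2.** Let $w_0$ be the weight generated by $b_n=a_n/\sqrt d$. Since $w_0(t)\ge(|t|/b_n)^n$, we have

$$
|x|^n\le a_n^{\,n}\,W_0(x),\qquad n\ge1. \tag{16}
$$

*The initial tuple.* Repeat each $b_n$ exactly $N_n\ge1$ times, where $N_n\to\infty$ so slowly that $\sum N_n/b_n<\infty$. This generates a weight $w\gg w_0$.

Choose $R$ so that $\operatorname{int}K_R$ contains all the sets $\mathbb R^d\setminus G_i$, and take nonzero real functions $\omega_i\in C_c(G_i\cap\operatorname{int}K_R)$. Let $Y=\mathbb R^d\setminus\operatorname{int}K_{R+1}$. By Lemma 1(ii), $\int Q\omega_i$ is bounded over the polynomials with $|Q|\le W$ on $Y$. Lemma 6(i) and smoothing give a good tuple $(\tau_i^{(0)})$. Each $\tau_i^{(0)}$ is nonzero, because on $K_R$ it is a fine mollification of $\omega_i$.

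*The iteration.* Fix a countable set $\mathcal G$ which is uniformly dense in the real space $C_c(\mathbb R^d)$. Consider all systems $(g;U_1,\dots,U_J)$, where $g\in\mathcal G$ and $U_i\subset G_i$ are open balls with rational centres and radii. List them in a sequence in which each system occurs infinitely often.

At stage $j\ge1$, apply Lemma 7 to $(\tau_i^{(j-1)})$ and the $j$th system. Use $k=j$, a sufficiently large $R_j\ge j$, and a number $0<\varepsilon_j\le2^{-j}$ such that

$$
\varepsilon_j\le2^{-j-1}\min_i\int W_0|\tau_i^{(0)}|,\qquad\varepsilon_j\sup\frac{|P_n|^n}{W_0}\le2^{-j}\quad(1\le n<j).
$$

Denote the result by $P_j$ and $(\tau_i^{(j)})$.

By (c), $\tau_i^{(j)}$ converges in $L^1(W_0\,dx)$ to a nonzero null function $\tau_i$ which vanishes outside $G_i$. By (b) and (c),

$$
\int_{\mathbb R^d\setminus K_{R_n}}|P_n|^n|\tau_i|\le2^{-n}+\sum_{j>n}2^{-j}=2^{1-n}.
$$

Hence $\int V|\tau_i|<\infty$, where

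$$
V=W_0+\sum_{n\ge1}|P_n|^n\,\mathbf 1_{\mathbb R^d\setminus K_{R_n}} .
$$

The function $V$ is locally bounded, because $R_n\to\infty$.

*The density.* By (d), on each compact set the continuous functions $|\tau_i^{(j)}|+2^{-j}$ are eventually nonincreasing in $j$. Therefore $\varphi=\lim_j\sum_i|\tau_i^{(j)}|$ exists everywhere, is locally bounded and upper semicontinuous, and equals $\sum_i|\tau_i|$ a.e.

Let $(\chi_n)$ be a locally finite smooth partition of unity with compact supports. On $\operatorname{supp}\chi_n$, the function $\varphi$ is a decreasing limit of continuous functions. So there is a polynomial $h_n$ with $h_n>\varphi$ on this set and $\int\chi_nV(h_n-\varphi)\le2^{-n}$. The function $\sum\chi_nh_n$ is smooth and strictly exceeds $\varphi$. Normalize it to a probability density $f$. Then

$$
f>0,\qquad|\tau_i|\le Cf\,\mathbf 1_{G_i}\ \text{ a.e.},\qquad\int Vf<\infty. \tag{17}
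$$

Now (16) gives (1), and (F1) gives (i).

*Determinacy.* Let $\mu$ be as in (ii). There are rational balls $U_i\subset G_i$ with $\mu(U_i)=0$. Fix $g\in\mathcal G$ and $r\ge1$, and let $j\to\infty$ through the stages belonging to $(g;U_1,\dots,U_J)$.

On $K_{R_j}$ we have $|P_j-g|\le2^{-j}$, $\mu$-a.e. Outside $K_{R_j}$, for large $j$, we have $g=0$, $\mu\le Cf\,dx$ and $|P_j|^r\le1+|P_j|^j\le V$. Thus

$$
\int|P_j-g|^rd\mu\le2^{-jr}\mu(\mathbb R^d)+C\int_{\mathbb R^d\setminus K_{R_j}}Vf\longrightarrow0 .
$$

So the polynomials are dense in $L^r(\mu)$. By (F2), $\mu$ is M-det. $\square$

**Proof of Theorem 1.** If $\sum1/a_n<\infty$, apply Theorem 2 with $J=1$ and $G_1=\mathbb R^d$. Take $h=\tau_1/(Cf)$ from (17).

If $\sum1/a_n=\infty$, then $\sum1/a_{2n}=\infty$ by monotonicity. For $\mu\preceq f$, condition (1) and $a_n\ge a_1$ give $\int|x|^nd\mu\le(C'a_n)^n$. Hence (C) applies. $\square$

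**Proof of Corollary 1.** Take $f$ from Theorem 1, and let $(g_n)$ list each member of $\mathcal G$ infinitely often. By Theorem 1(ii), there are polynomials $Q_n$ with

$$
\int_{|x|>1/n}|Q_n-g_n|^nf\le n^{-n}.
$$

Choose smooth functions $0\le\chi_n\le1$, equal to $0$ for $|x|\le1/n$ and to $1$ for $|x|\ge2/n$. Put $\chi=\sum t_n\chi_n$, where the numbers $t_n>0$ decrease so fast that $\chi$ is smooth, $\chi\le1$, and

$$
\Big(\sum_{j>n}t_j\Big)\int_{|x|\le1/n}|Q_n-g_n|^nf\le n^{-n}\quad\text{for all } n .
$$

Then $\int|Q_n-g_n|^n\chi f\le2n^{-n}$. Let $f_*$ be the normalization of $\chi f$. The polynomials are dense in every $L^r(f_*)$, $r<\infty$, so $f_*$ is M-det.

(i) Let $\Pi\ge0$ be a polynomial. By the Cauchy–Schwarz inequality, approximation of functions in $C_c$ in $L^{2r}(f_*)$ implies approximation in $L^r(\Pi f_*)$. So the polynomials are dense in the latter space, and (F2) applies.

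For atoms at $y_1,\dots,y_n$, take $\Pi(x)=\prod|x-y_j|^2$. Given $g\in C_c(\mathbb R^d)$, choose a polynomial $Q_0$ which agrees with $g$ at these points. Approximate $(g-Q_0)/\Pi$ in $L^3(\Pi^3f_*)$ by polynomials $Q$. Then $Q_0+\Pi Q$ approximates $g$ in $L^3$ of the enlarged measure, and (F2) applies again.

(ii) The function $\chi$ is bounded away from zero outside each neighbourhood of the origin. So the mixture dominates a positive multiple of $f$, and (F1) applies. $\square$

**Proof of Corollary 2.** Suppose that $f_1\ne f$ is a continuous density with the same moments. Then $(f-f_1)^+$ and $(f-f_1)^-$ are different measures with the same moments. The first is at most $f$ and vanishes on the nonempty open set $\{f_1>f\}$. By Theorem 1(ii) it is M-det, a contradiction. $\square$

**Proof of Corollary 3.** Necessity follows from (F1). The normal density realizes the empty family.

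For a nonempty family $\mathcal I$ closed under supersets, apply Theorem 2 to the sets $G_I=\mathbb R^d\setminus\bigcup_{l\notin I}B_l$, $I\in\mathcal I$. Part (i) gives $\mathcal I\subset\mathcal I(f)$. If $I\notin\mathcal I$, each $I'\in\mathcal I$ contains some $l\notin I$. The interior of $B_l$ then lies in $G_{I'}$ but outside the support of $f\mathbf 1_{G_I}$. By part (ii), $I\notin\mathcal I(f)$. $\square$

**Proof of Theorem 3.** Let $\mu_1\asymp f$ and $\mu_2\asymp f$, with $\mu_1$ M-indet. Choose a null $\tau\ne0$ with $\tau\ge-\mu_1$. A sufficiently fine mollification $h$ of $\tau$ is a nonzero continuous null function, and

$$
h(y)\ge-C\sup_{|v|\le1}f(y+v)\quad\text{for large }|y|. \tag{18}
$$

Let $K$ be a closed ball centred at the origin, of radius at least $x_0$, outside which $\mu_2\ge cf\,dx$. We claim that some finite sum

$$
H(x)=\sum_nt_n\,h(Lx+v_n),\qquad t_n\ge0,\quad v_n\in\mathbb R^d,
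$$

is strictly positive on $K$.

If not, the convex cone of these sums misses the open cone of strictly positive functions in $C(K)$. By the separation theorem, there is a probability measure $\kappa$ on $K$ such that

$$
\int h(Lx+v)\,d\kappa(x)\le0\quad\text{for all }v\in\mathbb R^d .
$$

The integral of the left side with respect to $v$ equals $\int h=0$. So the left side vanishes identically. It is the convolution of $h$ with a compactly supported probability measure, whose Fourier transform is nonzero on a dense set. Hence $h=0$, a contradiction.

The function $H$ is nonzero, continuous and null. By (18) and $(\mathrm D^*)$, we have $H\ge-Cf$ for large $|x|$. Since $f$ is locally bounded away from zero on $\{|x|\ge x_0\}$, this holds everywhere outside $K$, with a larger constant. On $K$ we have $H>0$. Thus $H\,dx\ge-C'\mu_2$, and $\mu_2$ is M-indet by (F1). $\square$

## 5. Comments and Illustrative Example

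By Theorem 1, no condition on the behaviour of a density near infinity can be both necessary and sufficient for determinacy in $\mathbb R^d$, $d\ge2$. By Corollary 1, this remains so among smooth densities. A tail criterion requires a restricted class of densities, and Theorem 3 provides one.

In Theorems 1 and 2, the tails are light in the sense of the moment bound (1). The construction concentrates mass on thin sets and gives no pointwise bound for $f$ at infinity. We leave open whether a bounded density can have the properties in Theorem 1.

**Example.** (a) *Let $d\ge2$ and $R>0$. There is a random vector $X$ whose density is smooth, strictly positive, and equal to the standard normal density on $\{|x|\le R\}$, such that*

$$
\mathsf E|X|^n\le C\big(n\log n\,(\log\log n)^2\big)^n,\qquad n\ge3 .
$$

*The law of $X$ is M-indet, while for every ball $B$ the conditional law of $X$ given $X\notin B$ is M-det.*

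(b) *Let $\Psi(x)=\sum_j|x_j|^{\alpha_j}$ with all $\alpha_j>0$. Suppose that a density satisfies $e^{-C\Psi}\le f\le e^{-c\Psi}$ for large $|x|$, where $0<c\le C$. Then no change of $f$ on a bounded set affects its determinacy.*

For (a), apply Theorem 1 with $a_n=n\log n\,(\log\log n)^2$ for $n\ge3$ and $a_1=a_2=a_3$. Replace $f$ by $\chi\varphi_d+c(1-\chi)f$. Here $\varphi_d$ is the standard normal density, $0\le\chi\le1$ is a smooth compactly supported function equal to $1$ on $\{|x|\le R\}$, and $c>0$ is the normalizing constant. The new density lies between two positive multiples of $f$, so it has the stated properties.

For comparison, the proof in [5] derives the bound $\mathsf E|X|^n\le(Cn\log n)^n$, $n\ge2$, from (D). Under that bound the centre is irrelevant in every dimension. The extra factor $(\log\log n)^2$ is enough to let every ball matter.

For (b), observe that

$$
|\lambda x_j+v_j|^{\alpha_j}\ge(\lambda|x_j|/2)^{\alpha_j}-r^{\alpha_j}\qquad\text{when }|v|\le r .
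$$

Choose $\lambda$ so that $c(\lambda/2)^{\alpha_j}\ge C$ for all $j$. Then $(\mathrm D^*)$ holds with $L=\lambda I$, and Theorem 3 applies.
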